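\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\def\S{\mathcal{S}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\T{\mathcal{T}}
\def\LP{\mathrm{LP}}
\def\conv{\mathop{\rm conv}}

\begin{document}
\title{The Number of Cuts Needed for LP-Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cutting planes can prevent backtracking in 0--1 programming by making a constraint set LP-consistent. Davarnia and Hooker achieve this property by lift-and-project at one level of one branching order. We achieve it for any prescribed collection of branching decisions. The number of cuts we use is optimal in the worst case, up to a factor that is polynomial in the search depth and independent of the number $n$ of variables. For fixed $k\geq 2$, $\Theta(n^{k-2})$ cuts are necessary and sufficient to remove the dead ends in the first $k$ levels under all branching orders, and they can be found in polynomial time. For a single order the exact number is $2^{k-2}$. For full LP-consistency the number is $3^n/n^{\Theta(1)}$, where earlier results leave the base of the exponential between 2 and 3. Our upper bound $O(3^n/n^3)$ shows that LP-consistency is asymptotically cheaper than classical consistency. We also construct a single equation that needs $3^{n-o(n)}$ cuts.
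\end{abstract}

\section{Introduction}

A branching algorithm for 0--1 programming relies on the linear programming (LP) relaxation to decide which partial assignments are worth pursuing. It wastes effort whenever the relaxation accepts an assignment that cannot be completed. Davarnia and Hooker \cite{DavHoo19} call a constraint set {\em LP-consistent} when this never happens, and they propose that cutting planes be generated with this property in view.

Their method addresses a partial form of the property. A constraint set is {\em sequentially LP $k$-consistent} when each assignment to $x_1,\ldots,x_{k-1}$ that the relaxation accepts has an extension to $x_k$ that it also accepts. They prove that a lift-and-project step achieves this for a given $k$, and that having it for every $k$ eliminates backtracking in the order $x_1,\ldots,x_n$. Davarnia, Rajabalizadeh and Hooker \cite{DavRajHoo23} later used the reformulation-linearization technique to look several levels ahead of a given set of variables. They report computational gains from the resulting cuts, which are studied further in \cite{RajDav23}.

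Solvers usually choose the branching variable during the search, however, and every added cut enlarges the LP. We therefore ask how many cuts it takes to achieve consistency for many branching orders at once. To our knowledge this number has not been determined, even roughly. For full LP-consistency it suffices to add all prime implicates, of which there are $O(3^n/\sqrt{n})$ and can be $\Omega(3^n/n)$ \cite{ChaMar78}. On the other side, Jeroslow \cite{Jer75} showed that $2^{n-1}$ inequalities may be needed merely to describe a set of 0--1 points. Ku\v{c}era and Savick\'y \cite{KucSav20} prove exponential lower bounds for the related property of unit refutation completeness, but only clauses may be added in that setting.

Our main result answers the question for an arbitrary {\em branching scheme}, which is a list of the branching decisions that the search may make. We associate with the scheme a simple covering number $\tau$ and give a procedure that achieves consistency with at most $\tau$ cuts. We then prove that no method can guarantee fewer than $\tau/k^{O(1)}$ cuts, where $k$ is the depth of the scheme. The lower bound allows arbitrary valid inequalities in the original variables, regardless of their density, their coefficients, or the effort spent in finding them.

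For the small values of $k$ recommended in \cite{DavHoo19}, this replaces one level of one order by the first $k$ levels of all orders. The procedure runs in polynomial time for fixed $k$, and its $O(n^{k-2})$ cuts are optimal up to a constant factor. For $k=n$, the result raises the lower bound to $3^n/n^{O(1)}$. We also lower the upper bound in this case to $O(3^n/n^3)$. The bounds for $k=n$ thus agree up to a polynomial factor, although we do not determine the exact power of $n$.

We first define branching schemes and show that they include the earlier forms of LP-consistency. Next we present the procedure, and we find the exact number of cuts for a single branching order. The general lower bound follows. Like the hiding set method of Kaibel and Weltge \cite{KaiWel15}, it exhibits many points that must be cut off and limits how many one inequality can remove. The difficulty is that our points are fractional, and that there must be far more of them than the cube has vertices. The last two technical sections concern full LP-consistency. One obtains the improved upper bound from covering codes. The other shows that nearly the entire worst-case cost can arise from one explicit equation.

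\section{LP-Consistency and Branching}

We use the notation of \cite{DavHoo19}, with the additions collected in Table~\ref{ta:symbols}. A 0--1 constraint set has the form $\S=\{Ax\geq b,\;x\in\{0,1\}^n\}$ with rational data. Its set of feasible solutions is $D(\S)$, and its LP relaxation is $\S_{\LP}=\{Ax\geq b,\;x\in[0,1]^n\}$. A {\em cut} for $\S$ is any linear inequality in $x$ that holds on $D(\S)$. We write $N=\{1,\ldots,n\}$ and $J_k=\{1,\ldots,k\}$.

\begin{table}[t]
\centering
\caption{Notation.}\label{ta:symbols}
\begin{tabular}{l@{\hspace{3ex}}l}
\hline
$D(\S)$ & feasible solutions of $\S$\\
$D_J(\S_{\LP})$ & 0--1 assignments to $x_J$ consistent with $\S_{\LP}$\\
$Y|_J$ & projection of $Y$ onto $x_J$\\
$\delta_\alpha(x)\geq 1$ & clause that excludes the partial assignment $\alpha$\\
$\B_k$ & scheme that allows every branching decision in the first $k$ levels\\
$\kappa(\B)$ & worst-case number of cuts needed for the scheme $\B$\\
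$\tau(\B)$ & minimum size of a cover of $\B$\\
\hline
\end{tabular}
\end{table}

A {\em partial assignment} $\alpha$ has the form $x_J=v_J$, where $J\subseteq N$ and $v_J$ is a 0--1 vector. Its {\em size} is $|J|$, and a {\em parent} of $\alpha$ is obtained by dropping exactly one variable from it. We say that $\alpha$ is {\em consistent with} a system if the system is feasible after $x_J=v_J$ is added. The 0--1 assignments to $x_J$ that are consistent with $\S_{\LP}$ form the set $D_J(\S_{\LP})$. Finally, let
\[
\delta_\alpha(x)=\sum_{j\in J:\,v_j=0}x_j+\sum_{j\in J:\,v_j=1}(1-x_j),
\]
which equals $\sum_{j\in J}|x_j-v_j|$ on the unit cube. The {\em clause of} $\alpha$ is the inequality $\delta_\alpha(x)\geq 1$. It is a cut precisely when $\alpha$ is inconsistent with $\S$.

\begin{definition}[\cite{DavHoo19}]
$\S$ is {\em LP-consistent} if $D_J(\S_{\LP})=D(\S)|_J$ for every $J\subseteq N$.
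\end{definition}

The partial forms of this property all say that an assignment accepted by the relaxation can be extended to certain further variables. We treat them together.

\begin{definition}
A {\em branching scheme} $\B$ is a nonempty set of pairs $(J,I)$ of disjoint subsets of $N$ with $I\neq\emptyset$. The constraint set $\S$ is {\em LP-consistent for $\B$} if
\[
D_J(\S_{\LP})=D_{J\cup I}(\S_{\LP})|_J\quad\mbox{for all }(J,I)\in\B.
\]
The {\em nodes} of $\B$ are the partial assignments $x_J=v_J$ such that $(J,I)\in\B$ for some $I$. The {\em depth} of $\B$ is one more than the largest size of a node.
\end{definition}

The set on the right is always contained in the set on the left, so only the other inclusion ever needs proof.

\begin{example}\label{ex:schemes}
Sequential LP $k$-consistency corresponds to the single pair $(J_{k-1},\{k\})$. A lookahead of $r$ levels from a given set $J$, as in \cite{DavRajHoo23}, corresponds to pairs $(J,I)$ with $|I|=r$. The scheme
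\[
\B_k=\{(J,\{j\})\;|\;J\subseteq N,\;|J|<k,\;j\in N\setminus J\}
\]
has depth $k$ and gives the LP analog of strong $k$-consistency \cite{Fre82}. If $\S$ is LP-consistent for $\B_k$, a search that enters only LP-feasible nodes meets no dead end before $k$ variables are fixed, however it selects them. LP-consistency for $\B_n$ is the same as full LP-consistency, because repeated extension ends at a 0--1 point of $\S_{\LP}$.
\end{example}

Our goal is to compare the following two quantities. The second depends on the scheme in a purely combinatorial way.

\begin{definition}
The {\em cut number} $\kappa(\B)$ is the least integer such that every 0--1 constraint set in $n$ variables can be made LP-consistent for $\B$ by adding at most that many cuts.
\end{definition}

\begin{definition}
A {\em cover} of $\B$ is a nonempty set of partial assignments that contains a parent of every node of positive size. The minimum size of a cover is $\tau(\B)$.
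\end{definition}

\section{Achieving LP-Consistency with Sums of Clauses}

A dead end can be removed by adding its clause, and this is the role of the consistency cuts of \cite{DavRajHoo23}. Doing so may create new dead ends elsewhere in the scheme, and so we repeat the operation until none remains. We then reduce the number of cuts by summing clauses that have a common parent. An example in \cite{DavHoo19} already shows two clauses being replaced by their sum without loss of LP-consistency.

\begin{proposition}\label{prop:upper}
Let $\K$ be a cover of $\B$. Any 0--1 constraint set $\S$ can be made LP-consistent for $\B$ by adding at most $|\K|$ cuts. They can be computed in time polynomial in the encoding lengths of $\S$ and $\K$ and in $W=\sum_{(J,I)\in\B}2^{|J|+|I|}$.
\end{proposition}

\begin{proof}
We mark nodes one at a time. At each stage, $\mathcal{Q}$ denotes the system consisting of $\S_{\LP}$ and the clauses of the marked nodes. An unmarked node $x_J=v_J$ is marked if, for some $(J,I)\in\B$, none of its 0--1 extensions to $x_{J\cup I}$ is consistent with $\mathcal{Q}$. If $D(\S)$ satisfies $\mathcal{Q}$, such a node is inconsistent with $\S$. By induction, the clauses of all marked nodes are cuts. We stop when no further node can be marked. There are at most $W$ nodes, and each search for a node to mark solves at most $W$ linear programs. From here on $\mathcal{Q}$ is the final system.

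If the empty assignment is marked, then $\S$ is infeasible and the single cut $0\geq 1$ suffices. Otherwise assign each marked node to one of its parents in $\K$. For each $\sigma\in\K$ that receives a nonempty set $M_\sigma$ of nodes, add to $\S$ the cut
\begin{equation}\label{eq:sum}
\sum_{\alpha\in M_\sigma}\delta_\alpha(x)\geq |M_\sigma|.
\end{equation}
Call the result $\S'$. Every solution of $\mathcal{Q}$ satisfies $\S'_{\LP}$.

Suppose $x\in[0,1]^n$ agrees with some $\alpha\in M_\sigma$. Then $\delta_\alpha(x)=0$. Since $x$ agrees with $\sigma$, every other term in (\ref{eq:sum}) is at most 1, and $x$ violates (\ref{eq:sum}). It follows that any node $x_J=v_J$ consistent with $\S'_{\LP}$ is unmarked. For each $(J,I)\in\B$, it therefore has a 0--1 extension to $x_{J\cup I}$ that is consistent with $\mathcal{Q}$, and hence with $\S'_{\LP}$. \qed
\end{proof}

\begin{example}
Let $\S$ consist of $x\in\{0,1\}^4$ and
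\[
2x_1+2x_j+2x_4\geq 1,\qquad 2x_1+2x_j-2x_4\geq -1\qquad (j=2,3),
\]
and let $\B$ contain the two pairs $(\{1,j\},\{4\})$ for $j=2,3$. Each node $(x_1,x_j)=(0,0)$ is consistent with $\S_{\LP}$ but forces $x_4=\frac12$. These two nodes are the only ones marked. They have the common parent $x_1=0$, and the one cut $2x_1+x_2+x_3\geq 2$ achieves LP-consistency for $\B$.
\end{example}

Constraints like those in the example will supply our lower bounds. Let $\alpha$ be a node $x_J=v_J$, let $(J,I)\in\B$, and let $j\in I$. To {\em trap $\alpha$ at $x_j$} is to impose
\begin{equation}\label{eq:trap}
\delta_{\alpha'}(x)\geq\tfrac38\quad\mbox{for both 0--1 extensions $\alpha'$ of $\alpha$ to $x_j$.}
\end{equation}
The 0--1 points that violate (\ref{eq:trap}) are those that extend $\alpha$, and neither $\alpha'$ is consistent with the LP relaxation. Thus any cuts that achieve LP-consistency for $\B$ must remove every point of the relaxation that agrees with a trapped node.

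As a first application, we find the exact cost of the property achieved in \cite{DavHoo19}. It turns out that all earlier levels can be included at no additional worst-case cost. The lower bound adapts Jeroslow's parity argument \cite{Jer75}.

\begin{proposition}\label{prop:sequential}
Let $2\leq k\leq n$. Any 0--1 constraint set can be made sequentially LP $j$-consistent for all $j\leq k$ by adding at most $2^{k-2}$ cuts. Some constraint sets need $2^{k-2}$ cuts for $j=k$ alone.
\end{proposition}

\begin{proof}
Let $Y=D_{J_k}(\S_{\LP})$. If $Y$ is empty, the cut $0\geq 1$ suffices. Otherwise regard assignments to $x_{J_j}$, $j\leq k$, as binary strings. Call a string {\em live} if it is a prefix of a member of $Y$, and {\em dead} otherwise. Add the clause of each dead string of length less than $k$ whose proper prefixes are all live. These clauses are cuts, because $D(\S)|_{J_k}\subseteq Y$. The members of $Y$ remain consistent with the new relaxation, and every consistent string of length less than $k$ is now live. This gives sequential LP $j$-consistency for $j\leq k$.

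To count the clauses, map their strings to strings of length $k-2$. Those of length at most $k-2$ are padded with zeros. Their images are dead and distinct, since none of these strings is a prefix of another. Those of length $k-1$ lose their last digit. Their images are live and distinct, since a live string of length $k-2$ has at most one dead extension by one digit. So there are at most $2^{k-2}$ clauses.

For the lower bound, form $\S$ by trapping at $x_k$ each of the $2^{k-2}$ vectors $v\in\{0,1\}^{k-1}$ with an odd number of ones. The points $(v,\frac12,\ldots,\frac12)$ satisfy $\S_{\LP}$ and must all be cut off. Given two such vectors $v\neq v'$, flip in both a coordinate in which they differ. This produces two vectors with an even number of ones whose sum is $v+v'$. The midpoint of the two corresponding points therefore lies in $\conv D(\S)$, and no cut removes both. \qed
\end{proof}

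\section{Characterizing the Number of Cuts}

We now show that Proposition~\ref{prop:upper} is close to optimal for every scheme. The cut (\ref{eq:sum}) removes nodes that share one parent. We will construct constraint sets in which any cut can do little more, in that the nodes it handles share a few parents. The next definition gives a geometric condition that forces this behavior.

\begin{definition}
Let $X\subseteq\{0,1\}^n$, and let $\alpha$ be a partial assignment $x_J=v_J$ of size at least 2. We say that $X$ {\em shelters} a point $z$ {\em over} $\alpha$ if $z_J=v_J$, $\frac38\leq z_i\leq\frac58$ for $i\notin J$, and for any two distinct $r,s\in J$, the set $\conv X$ contains every $x$ with
\begin{equation}\label{eq:box}
x_r=x_s=\tfrac12,\qquad x_j=v_j\;\;(j\in J\setminus\{r,s\}),\qquad |x_i-z_i|\leq\tfrac18\;\;(i\notin J).
\end{equation}
We call $\alpha$ {\em hard for $X$} if no point of $X$ extends $\alpha$ and $X$ shelters some point over $\alpha$.
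\end{definition}

\begin{proposition}\label{prop:few}
Let $d\geq 2$, and suppose $ax\geq\beta$ holds on $X$. There is a set of at most $d^8$ partial assignments that contains a parent of $\alpha$ whenever $\alpha$ has size $d$ and $X$ shelters over $\alpha$ a point that violates $ax\geq\beta$.
\end{proposition}

\begin{proof}
Fix an ordering of $N$ by nonincreasing $|a_i|$. Let $\alpha$ be such an assignment $x_J=v_J$, and let $z$ be the sheltered point. Put $R=\sum_{i\notin J}|a_i|$, and $\hat a_j=(1-2v_j)a_j$ for $j\in J$. The minimum of $ax$ over the box (\ref{eq:box}) is $az+\frac12(\hat a_r+\hat a_s)-\frac18R$. It is at least $\beta>az$, and so
\[
\hat a_r+\hat a_s>R/4\quad\mbox{for all distinct }r,s\in J.
\]
Choose $r\in J$ to minimize $\hat a_r$. Then $\hat a_j>R/8\geq 0$ for all $j\in J\setminus\{r\}$. For these $j$, the value $v_j$ is determined by the sign of $a_j$.

The set $H=\{i\in N\;|\;|a_i|>R/8\}$ contains $J\setminus\{r\}$. By the definition of $R$ it has at most 7 elements outside $J$, and so $|H|\leq d+7$. Since $H$ is an initial segment of the ordering, $J\setminus\{r\}$ lies among the first $d+7$ indices. The parent of $\alpha$ that omits $x_r$ therefore belongs to a list that depends only on $a$ and $d$ and has length at most $\binom{d+7}{d-1}=\binom{d+7}{8}\leq d^8$. \qed
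\end{proof}

It remains to find a set $X$ for which many assignments are hard. It must avoid many faces of the cube while its convex hull contains large boxes next to those faces. We use a random union of subcubes, a familiar source of extremal examples \cite{Tal96}. The variables are first grouped at random into $d^2$ classes that each subcube treats uniformly. This step makes the probability below independent of $n$.

\begin{proposition}\label{prop:random}
For $2\leq d\leq n$, there is a random set $X\subseteq\{0,1\}^n$ for which each partial assignment of size $d$ is hard with probability at least $d^{-542}$.
\end{proposition}

\begin{proof}
Give each $i\in N$ an independent and uniformly distributed color $\pi(i)\in\{1,\ldots,d^2\}$. A {\em pattern} is a vector $\omega\in\{0,1,*\}^{d^2}$ indexed by the colors. It defines the subcube
\[
C_\omega=\{x\in\{0,1\}^n\;|\;x_i=\omega_{\pi(i)}\mbox{ whenever }\omega_{\pi(i)}\neq *\}.
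\]
Its weight is $p(\omega)=\prod_\gamma p(\omega_\gamma)$, where $p(0)=p(1)=\frac1{13}$ and $p(*)=\frac{11}{13}$. Put $\lambda=9\ln(4d^3)$. Let $\Omega$ be a multiset of patterns in which the multiplicity of $\omega$ is a Poisson variable with mean $12\lambda(\frac{13}{12})^dp(\omega)$, independent of $\pi$ and of the other multiplicities. We take $X=\bigcup_{\omega\in\Omega}C_\omega$.

Let $\alpha$ be an assignment $x_J=v_J$ of size $d$. The elements of $J$ have distinct colors with probability at least $1-\binom d2/d^2\geq\frac12$. We fix such a coloring. Say that $\omega$ {\em conflicts at} $j\in J$ if $\omega_{\pi(j)}=1-v_j$, and let $\Omega_j$ consist of the members of $\Omega$ that conflict at $j$ and at no other element of $J$. Consider two events.
\begin{enumerate}
\item[(a)] Every member of $\Omega$ conflicts at some element of $J$.
\item[(b)] For every $j\in J$, color $\gamma\neq\pi(j)$ and $t\in\{0,1\}$, fewer than $|\Omega_j|/4$ members of $\Omega_j$ have $\omega_\gamma=t$.
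\end{enumerate}
They are independent, because they concern disjoint sets of patterns. The patterns with no conflict have total weight $(\frac{12}{13})^d$, so that (a) has probability $e^{-12\lambda}=(4d^3)^{-108}$.

The patterns that conflict only at $j$ have total weight $\frac1{13}(\frac{12}{13})^{d-1}$, and so $|\Omega_j|$ has mean $\lambda$. Those with $\omega_\gamma=t$ carry a fraction $q$ of this weight. Here $q=\frac1{13}$ if $\gamma\notin\pi(J)$, and $q$ is $0$ or $\frac1{12}$ otherwise. The numbers $U$ and $V$ of members of $\Omega_j$ with and without $\omega_\gamma=t$ are independent Poisson variables with means $q\lambda$ and $(1-q)\lambda$. The condition in (b) fails when $3U\geq V$. By Markov's inequality and $q\leq\frac1{12}$,
\[
\Pr[3U\geq V]\leq \mathrm{E}\Big[\big(\tfrac43\big)^{3U-V}\Big]
=\exp\Big(\lambda\Big(\frac{37q}{27}-\frac{1-q}{4}\Big)\Big)\leq e^{-\lambda/9}=\frac1{4d^3}.
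\]
There are at most $2d^3$ triples $(j,\gamma,t)$, and so (b) has probability at least $\frac12$. Distinct colors, (a) and (b) therefore occur together with probability at least $\frac14(4d^3)^{-108}\geq d^{-542}$, where we used $4\leq d^2$.

We claim that $\alpha$ is then hard. By (a), no point of $X$ extends $\alpha$. By (b), each $\Omega_j$ is nonempty. The Minkowski average of the boxes $\conv C_\omega$ over $\omega\in\Omega_j$ lies in $\conv X$. It is the box whose $i$th side is $[f_1,1-f_0]$, where $f_t$ is the fraction of $\Omega_j$ with $\omega_{\pi(i)}=t$. Using (b) and the absence of conflicts at $J\setminus\{j\}$, we find that $\conv X$ contains the box $P_j$ of points $x\in[0,1]^n$ with
\[
\begin{array}{l@{\hspace{4ex}}l}
|x_i-v_j|=1 & \mbox{if }\pi(i)=\pi(j),\\[0.5ex]
|x_i-v_l|\leq\frac34 & \mbox{if }\pi(i)=\pi(l),\;l\in J\setminus\{j\},\\[0.5ex]
\frac14\leq x_i\leq\frac34 & \mbox{if }\pi(i)\notin\pi(J).
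\end{array}
\]
For distinct $r,s\in J$, it therefore also contains the box $\frac12(P_r+P_s)$. In this box, a coordinate of color $\pi(j)$ with $j\in\{r,s\}$ can have any distance in $[\frac12,\frac78]$ from $v_j$. The other coordinates have the ranges in the last two lines above.

Define $z\in[0,1]^n$ by $z_J=v_J$ and as follows for $i\notin J$. If $\pi(i)=\pi(j)$ for some $j\in J$, let $|z_i-v_j|=\frac58$, and otherwise let $z_i=\frac12$. In the box (\ref{eq:box}), a coordinate of the first kind has distance in $[\frac12,\frac34]$ from $v_j$, and one of the second kind lies in $[\frac38,\frac58]$. These ranges are permitted in $\frac12(P_r+P_s)$, as are the values prescribed for $x_J$. So $X$ shelters $z$ over $\alpha$. \qed
\end{proof}

We can now prove our main result. No effort has been made to reduce the exponent, whose significance is that it is an absolute constant.

\begin{proposition}\label{prop:main}
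For every $n$ and every branching scheme $\B$ of depth $k$,
\[
\frac{\tau(\B)}{k^{552}}\;\leq\;\kappa(\B)\;\leq\;\tau(\B).
\]
\end{proposition}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Write $\kappa=\kappa(\B)$. We have $\kappa\geq 1$, because the constraint $2x_j=1$ is not LP-consistent for $\B$ when $j\in I$ and $(J,I)\in\B$.

Fix $d$ with $2\leq d<k$, and draw $X$ as in Proposition~\ref{prop:random}. Form a constraint set $\S$ by trapping each node of size $d$ that is hard for $X$. Then $X\subseteq D(\S)$, so that all cuts for $\S$ hold on $X$. For each trapped node $\alpha$, select a point $z^\alpha$ that $X$ shelters over $\alpha$. Every constraint (\ref{eq:trap}) of $\S$ contains $d+1$ variables, and at least one of these has a value in $[\frac38,\frac58]$ at $z^\alpha$. Hence $z^\alpha$ satisfies $\S_{\LP}$.

Some set of at most $\kappa$ cuts makes $\S$ LP-consistent for $\B$, and each $z^\alpha$ must violate one of them. By Proposition~\ref{prop:few}, there is a set $\K_X$ of at most $\kappa d^8$ partial assignments that contains a parent of every trapped node. Fix one such set for each value of $X$, and let $y_\sigma=\Pr[\sigma\in\K_X]$. Then $\sum_\sigma y_\sigma\leq\kappa d^8$.

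Every node of size $d$ is hard with probability at least $d^{-542}$, and so one of its $d$ parents $\sigma$ has $y_\sigma\geq d^{-543}$. Thus $\K_d=\{\sigma\;|\;y_\sigma\geq d^{-543}\}$ contains a parent of every node of size $d$, and $|\K_d|\leq\kappa d^{551}$. The sets $\K_d$ and the empty assignment together form a cover of $\B$. Its size is at most $1+\kappa\sum_{d=2}^{k-1}d^{551}\leq\kappa k^{552}$. \qed
\end{proof}

\begin{corollary}\label{cor:k}
Let $2\leq k\leq n$ and $V(n,k)=\sum_{j=0}^{k-2}2^j\binom nj$. Then
\[
\frac{V(n,k)}{k^{553}}\;\leq\;\kappa(\B_k)\;\leq\;V(n,k).
\]
For fixed $k$, we have $\kappa(\B_k)=\Theta(n^{k-2})$, and $O(n^{k-2})$ cuts that achieve LP-consistency for $\B_k$ can be computed in polynomial time.
\end{corollary}

\begin{proof}
The $V(n,k)$ assignments of size at most $k-2$ form a cover of $\B_k$. Conversely, for $1\leq d<k$ there are $2^d\binom nd$ nodes of size $d$, and an assignment of size $d-1$ is a parent of $2(n-d+1)$ of them. A cover therefore has at least $2^{d-1}\binom n{d-1}/d$ members of size $d-1$, which gives $\tau(\B_k)\geq V(n,k)/k$. Now apply Propositions~\ref{prop:upper} and~\ref{prop:main}, noting that $W=O(n^k)$ for fixed $k$. \qed
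\end{proof}

For small $k$, a direct construction gives a much better constant in the lower bound.

\begin{example}
Group the $(k-1)$-subsets of $J_{n-1}$ by the sum of their elements modulo $n-1$, as in \cite{GraSlo80}, and let $\mathcal{E}$ be a largest group. No two of its members differ by the exchange of one element. For each $E\in\mathcal{E}$, trap at $x_n$ the node that sets all of $x_E$ to 1. The point with ones on $E$, $x_n=\frac12$ and zeros elsewhere satisfies the LP relaxation and must be cut off. Given $E\neq E'$ in $\mathcal{E}$, swap an element of $E\setminus E'$ with an element of $E'\setminus E$. This gives two $(k-1)$-sets outside $\mathcal{E}$, whose incidence vectors are feasible for either value of $x_n$. The midpoint of the points for $E$ and $E'$ is thus in the integer hull, and no cut removes both. Hence $\kappa(\B_k)\geq\binom{n-1}{k-1}/(n-1)$. For instance, $\frac12(n-2)\leq\kappa(\B_3)\leq 2n+1$.
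\end{example}

\section{Full LP-Consistency and Covering Codes}

Corollary~\ref{cor:k} shows that full LP-consistency can require $3^n/n^{O(1)}$ cuts. We next show that a polynomial saving over $3^n$ is always available, and that it exceeds the worst-case saving from using only prime implicates. The reason is that the LP relaxation can combine two cuts to refute an assignment that neither refutes alone.

We need a sparse family of sets that comes close to every set from below. For a family $\T$ of subsets of a finite set $E$, let $\mu(\T)$ be the probability that a random subset belongs to $\T$, where each element is included independently with probability $\frac13$. The following is the construction of asymmetric covering codes by Cooper, Ellis and Kahng \cite{CooEllKah02}, carried over to this measure.

\begin{proposition}\label{prop:code}
If $|E|=m\geq 1$, there is a family $\T$ with $\mu(\T)\leq 21/m$ such that every subset of $E$ becomes a member of $\T$ after deletion of at most one element.
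\end{proposition}

\begin{proof}
For $m\leq 21$, take all subsets. For larger $m$, split $E$ into parts $E_1,E_2$ of sizes $m_1=\lceil m/2\rceil$ and $m_2\geq m/3$, and obtain a family $\T_2$ for $E_2$ by induction. Place each subset of $E_1$ in a family $\mathcal{R}$ independently with probability $q=6/m_1$. Let $\mathcal{U}$ consist of the subsets of $E_1$ that cannot be turned into a member of $\mathcal{R}$ by deleting at most one element. A set $K$ is in $\mathcal{U}$ with probability at most $(1-q)^{|K|}$, so that the expectation of $\mu(\mathcal{U})$ is at most $(1-q/3)^{m_1}\leq e^{-2}$. The family
\[
\T=\{T\subseteq E\;|\;T\cap E_1\in\mathcal{R}\}\;\cup\;\{T\subseteq E\;|\;T\cap E_1\in\mathcal{U},\;T\cap E_2\in\T_2\}
\]
has the deletion property. The expectation of $\mu(\T)$ is at most $12/m+63e^{-2}/m<21/m$. \qed
\end{proof}

The cuts we use are star inequalities, which appear in the study of forbidden vertices of the cube \cite{CorLee18}. We apply them to projections of $D(\S)$.

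\begin{proposition}\label{prop:full}
For $n\geq 3$, any 0--1 constraint set $\S$ can be made LP-consistent by adding at most $3^n(21/\lfloor n/3\rfloor)^3$ cuts, in which the variables have coefficients in $\{0,\pm1,\pm2\}$. These cuts alone form an LP-consistent description of $D(\S)$.
\end{proposition}

\begin{proof}
Divide $N$ into three parts of size at least $\lfloor n/3\rfloor$, and apply Proposition~\ref{prop:code} to each. Let $\T$ consist of the unions of one member from each of the three families. Then $\mu(\T)\leq(21/\lfloor n/3\rfloor)^3$, and every subset of $N$ becomes a member of $\T$ after deletion of at most three elements. Exactly $3^n\mu(\T)$ partial assignments $x_J=v_J$ have $N\setminus J\in\T$. For each of them that is inconsistent with $\S$, we add the inequality
\begin{equation}\label{eq:star}
\sum_{j\in L}|x_j-v_j|+2\sum_{j\in J\setminus L}|x_j-v_j|\geq 2.
\end{equation}
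Here $|x_j-v_j|$ stands for $x_j$ or $1-x_j$, and $L$ is the set of $j\in J$ such that the assignment remains inconsistent with $\S$ when $v_j$ is flipped. A feasible solution differs from $v_J$ either in at least two positions, or in exactly one position, which is then outside $L$. So (\ref{eq:star}) is a cut.

Now let $\alpha$ be any partial assignment inconsistent with $\S$, and let $K$ index its unassigned variables. Choose $I\subseteq K$ with $|I|\leq 3$ and $K\setminus I\in\T$. Extend $\alpha$ once by setting all of $x_I$ to 0, and once by setting all of $x_I$ to 1. Every extension of $\alpha$ is inconsistent with $\S$. Hence both of these extensions contribute a cut (\ref{eq:star}), and $I\subseteq L$ in both. At a point that agrees with $\alpha$, the two cuts read
\[
\sum_{j\in I}x_j\geq 2,\qquad\sum_{j\in I}(1-x_j)\geq 2.
\]
Their sum is $|I|\geq 4$, which is false. Thus the cuts refute every partial assignment inconsistent with $\S$, including every infeasible 0--1 point. \qed
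\end{proof}

Since $V(n,n)\geq 3^{n-2}$, Corollary~\ref{cor:k} and Proposition~\ref{prop:full} yield the following.

\begin{corollary}\label{cor:full}
The worst-case number of cuts needed for full LP-consistency is at least $3^n/n^{O(1)}$ and at most $O(3^n/n^3)$.
\end{corollary}

We can compare this with classical consistency, which requires each inconsistent partial assignment to violate a constraint that contains only assigned variables. The standard example of a function with many prime implicates \cite{ChaMar78} shows that classical consistency is more expensive, even when arbitrary linear inequalities are allowed.

\begin{example}
Let $h=\lfloor n/3\rfloor\geq 1$, and let the feasible points be those with fewer than $h$ ones or fewer than $h$ zeros. A partial assignment is inconsistent exactly when it has at least $h$ ones and $h$ zeros. In a consistent description, each assignment $x_J=v_J$ with exactly $h$ of each violates an inequality in the variables $x_J$. This inequality contains all of $x_J$, since the parents of the assignment are consistent. Two such assignments $v_J\neq v'_J$ cannot violate the same inequality, because their componentwise minimum and maximum are consistent and have the sum $v_J+v'_J$. The description therefore has at least $n!/(h!\,h!\,(n-2h)!)=\Theta(3^n/n)$ inequalities. This exceeds the bound of Proposition~\ref{prop:full} by a factor of order $n^2$.
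\end{example}

\section{LP-Consistency and Knapsack Equations}

The constraint sets behind the lower bound in Corollary~\ref{cor:full} are random and may have exponentially many constraints. One might hope that short formulations behave better. A single inequality is indeed always LP-consistent, since a halfspace that meets a face of the cube contains a vertex of that face. Yet two inequalities can already be almost as costly as the worst case, even when a good fixed branching order is far cheaper.

\begin{proposition}\label{prop:equation}
For all large $n$, there is an explicit equation in $n$ 0--1 variables, with integer coefficients of $O(\sqrt{n\log n})$ bits, that needs at least $3^{\,n-O(\sqrt{n\log n})}$ cuts to become LP-consistent. In a suitable variable order, $2^{O(\sqrt{n/\log n})}$ cuts make it sequentially LP $k$-consistent for all $k$.
\end{proposition}

\begin{proof}
Let $u=\lceil\sqrt{n\log n}\,\rceil$, and let $m$ be the largest odd integer with $m(12u+30)\leq n$. We may assume $u\geq 2$ and $m\geq 23$. For $i=1,\ldots,m$, we use a block $x^i$ of $12u$ variables and a vector $y^i$ of 28 variables indexed by the edges of the complete graph on 8 vertices. There is one more vector $w$ of $2m$ variables. Any remaining variables get coefficient zero and are held at zero in the lower bound argument. Writing $\mathbf{1}x$ for the sum of the components of $x$, we impose
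\begin{align}
y^i_{pq}+y^i_{rt}&=y^i_{pr}+y^i_{qt} &&\mbox{for all $i$ and all distinct vertices $p,q,r,t$,}\label{eq:e1}\\
7\cdot\mathbf{1}x^i&=u\,(28+\mathbf{1}y^i) &&\mbox{for all $i$,}\label{eq:e2}\\
\textstyle\sum_i\mathbf{1}y^i&=14\cdot\mathbf{1}w.\label{eq:e3}
\end{align}
We merge these $O(m)$ equations in the classical way \cite{Bra71}. Write them as $g_l=0$ for $l=0,1,\ldots$, choose an integer $B=O(n)$ that exceeds every $|g_l|$ on the unit cube, and let $\S$ be the equation $\sum_lB^lg_l=0$. At a 0--1 solution of $\S$, the first nonzero $g_l$ would be divisible by $B$, which is impossible. So $\S$ has the same 0--1 solutions as (\ref{eq:e1})--(\ref{eq:e3}). Its coefficients have $O(m\log n)$ bits.

We first describe these solutions. The 0--1 solutions $y$ of (\ref{eq:e1}) are the empty graph, the stars with 7 edges, and the complements of these graphs. This is a special case of a known classification \cite{FilIhr19} and is quickly verified. The listed graphs satisfy (\ref{eq:e1}). Conversely, (\ref{eq:e1}) says that for $q\neq r$, the difference $y_{pq}-y_{pr}$ is the same for the six other vertices $p$. If all such differences vanish, $y$ is constant. Otherwise there are $q,r$ with $y_{pq}=1$ and $y_{pr}=0$ for all six $p$. Any two of the six, say $p$ and $t$, then satisfy $y_{pt}+y_{qr}=y_{pq}+y_{tr}=1$. So $y$ is the star at $q$ if $y_{qr}=1$, and the complement of the star at $r$ if $y_{qr}=0$.

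It follows that $\mathbf{1}y^i\in\{0,7,21,28\}$. Call a block {\em inner} if its sum is $5u$ or $7u$, and {\em outer} if its sum is $4u$ or $8u$. By (\ref{eq:e2}) and (\ref{eq:e3}), the projection $X$ of $D(\S)$ onto $x=(x^1,\ldots,x^m)$ consists of the points whose blocks are all inner or outer, with an even number of inner blocks.

The variables $y$ and $w$ have been chosen so that cuts can gain nothing from them. For $x\in X$, average all feasible solutions that project to $x$. By symmetry, the average is constant on each $y^i$ and on $w$. By (\ref{eq:e2}) and (\ref{eq:e3}) it is therefore $(x,\phi(x))$, where $\phi$ is the affine map that sets each component of $y^i$ to $\mathbf{1}x^i/(4u)-1$, and each component of $w$ to the mean of these $m$ values. Substituting $(y,w)=\phi(x)$ thus turns any cut for $\S$ into an inequality $\sum_ia^ix^i\geq\beta$ that holds on $X$.

Let $\mathcal{A}$ be the set of partial assignments that fix $4u+1$ ones and $4u+1$ zeros in each block and fix nothing else. Then
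\[
|\mathcal{A}|=M^m,\qquad M=\frac{(12u)!}{(4u+1)!\,(4u+1)!\,(4u-2)!}=\Theta(3^{12u}/u).
\]
Each $\alpha\in\mathcal{A}$ is inconsistent with $\S$, because it permits no outer block and $m$ is odd. Let $c$ be the point obtained from $\alpha$ by setting the free variables of $x$ to $\frac12$. Its blocks have sum $6u$, so all components of $\phi(c)$ are $\frac12$. The point $(c,\phi(c))$ satisfies (\ref{eq:e1})--(\ref{eq:e3}), hence $\S_{\LP}$, and must be cut off. We will bound the number of $\alpha\in\mathcal{A}$ for which $c$ violates a given inequality $\sum_ia^ix^i\geq\beta$ that holds on $X$.

Let $\nu_i$ be the minimum of $a^ix^i$ over inner 0--1 blocks, and let $\eta=\beta-\sum_i\nu_i$. These numbers do not depend on $\alpha$. An outer block together with $m-1$ minimizing inner blocks is a point of $X$, and so
\begin{equation}\label{eq:outer}
a^ix^i\geq\nu_i+\eta\quad\mbox{for every outer 0--1 block }x^i.
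\end{equation}
Suppose $c$ violates the inequality, and put $e_i=a^ic^i-\nu_i$, so that $\sum_ie_i<\eta$. Let $K_i$ be the set of $4u-2$ free positions in block $i$, let $\chi$ be its incidence vector, and let $R_i=\sum_{j\in K_i}|a^i_j|$. We claim that
\begin{equation}\label{eq:free}
R_i\leq 12e_i.
\end{equation}
To see this, let $\xi_j=-\mathrm{sign}(a^i_j)/12$ on $K_i$ and $\xi_j=0$ elsewhere. Write $\xi=\theta\chi+\xi'$ with $\mathbf{1}\xi'=0$. Then $|\theta|\leq\frac1{12}$ and $|\xi'_j|\leq\frac16$. With $\rho=u/(4u-2)\in(\frac14,\frac13]$, the two points $c^i\pm\rho\chi+\xi'$ lie in the unit cube and have sums $7u$ and $5u$. They are therefore convex combinations of inner 0--1 blocks. The same is true of $c^i+\xi$, which lies between them. Hence $a^ic^i-R_i/12\geq\nu_i$, which is (\ref{eq:free}). In particular, $e_i\geq 0$ for all $i$, and $\eta>0$.

If $\alpha$ sets $x^i_j=1$, then changing this variable and all of $K_i$ to 0 gives an outer block. If $\alpha$ sets $x^i_j=0$, then changing this variable and all of $K_i$ to 1 gives an outer block. By (\ref{eq:outer}) and (\ref{eq:free}), the number $-a^i_j$ in the first case and the number $a^i_j$ in the second are at least $\eta-e_i-R_i/2\geq\eta-7e_i$. Consequently, in a block with $e_i<\eta/24$, the variables fixed to 1 have $a^i_j<-\eta/2$, those fixed to 0 have $a^i_j>\eta/2$, and the free ones have $|a^i_j|<\eta/2$. The inequality determines $\alpha$ on every such block.

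At most 23 blocks have $e_i\geq\eta/24$. One cut therefore removes at most $\binom m{23}M^{23}$ of the $M^m$ points, and at least $M^{m-23}/m^{23}$ cuts are needed. Since $12um=n-O(u+m)$ and $m=O(\sqrt{n/\log n})$, this number is $3^{\,n-O(u+m\log u)}=3^{\,n-O(\sqrt{n\log n})}$.

For the last assertion, put the $30m$ variables $y,w$ first. Add (\ref{eq:e1})--(\ref{eq:e3}) as pairs of inequalities. Add also the clause of every assignment to an initial segment of these $30m$ variables that is inconsistent with $\S$. This makes $2^{O(m)}$ cuts in all. Once $y$ and $w$ have values consistent with $\S$, it remains only to give each block a prescribed integer sum, and this is possible in 0--1 values whenever it is possible in fractional values. So any assignment to an initial segment of the variables that is consistent with the new relaxation is consistent with $\S$, and can be extended to the next variable. \qed
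\end{proof}

\section{Conclusion}

We showed that LP-consistency can be achieved for any branching scheme by adding sums of clauses, and that in the worst case no other family of cuts improves on these by more than a polynomial in the depth. The results quantify the price of leaving the branching order open. For the first $k$ levels, one order costs exactly $2^{k-2}$ cuts, while all orders cost $\Theta(n^{k-2})$ when $k$ is fixed. For the whole tree, the corresponding numbers are $2^{n-2}$ and $3^n/n^{\Theta(1)}$.

Several questions remain. The first is the exact power of $n$ in Corollary~\ref{cor:full}, since the exponent in our lower bound is far from 3. Another is the effect of auxiliary variables. Our lower bounds concern inequalities in the original space, such as those produced by projecting a lifted relaxation, and do not apply when the lifted variables are retained. Finally, the cuts (\ref{eq:sum}) are fewer but denser than the clauses they replace. Experiments are needed to learn when this exchange benefits a solver that chooses its branching variables dynamically.

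\end{document}
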